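# Local Kemenization with Wider Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

*Local Kemenization*, due to Dwork, Kumar, Naor and Sivakumar, repairs an aggregated ranking $\mu$ of $n$ alternatives. In polynomial time it returns a ranking whose Kemeny score is no worse than that of $\mu$, and in which every window of two consecutive alternatives is optimally ordered. We ask how far the window can be widened while keeping both guarantees, when the input lists carry multiplicities written in binary.

For windows of three alternatives, $O(n^4)$ simple moves suffice, whatever the multiplicities. Our main result is that for every fixed window size $w\ge 34$ the problem is PLS-complete. It remains so if we ask only that no single alternative can profitably move by at most 33 places. We also prove, with no complexity assumption, that local search with these windows can require $2^{n^{\Omega(1)}}$ steps under every pivoting rule. Large multiplicities are necessary for both lower bounds. Window sizes 4 to 33 remain open.

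## 1 Introduction

Suppose that several rankings of the same alternatives have been merged into one, and that we wish to improve the result. Kemeny [8] proposed scoring a ranking by its total number of pairwise disagreements with the inputs. Minimizing this score is NP-hard [1], even for four lists [2] and, as was recently shown, for three [13] (see also [10]).

Dwork, Kumar, Naor and Sivakumar [2] therefore asked only that no exchange of two adjacent alternatives lower the score. Their procedure turns any initial ranking into one with this property, using $O(n^2)$ majority comparisons and never raising the score. It is natural to try the same with windows of three, ten or a hundred consecutive alternatives. For a fixed window size there are only $O(n)$ rearrangements to examine, and each involves a constant number of pairs. We show that the problem nevertheless becomes as hard as any local search problem.

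**Weighted lists, SK.** The input consists of full lists $\tau_1,\dots,\tau_k$ on $n$ alternatives, with positive integer multiplicities $\lambda_1,\dots,\lambda_k$ written in binary. Let $K(\pi,\tau)$ be the number of pairs that $\pi$ and $\tau$ order differently. The score of a ranking $\pi$ is
$$SK(\pi)=\sum_i \lambda_i K(\pi,\tau_i).$$
Any sequence of improvements stops within $\binom n2\sum_i\lambda_i$ steps. The question is whether the running time can depend only polylogarithmically on the multiplicities, as it does for local Kemenization.

**PLS.** The class PLS [7] consists of the local search problems in which a starting solution, the value of a solution, and a better neighbor (if there is one) can be computed in polynomial time. A polynomial-time algorithm of any kind for a PLS-complete problem would give one for the whole class. The only external result we use is due to Schäffer and Yannakakis [15]: in a graph with nonnegative integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex. We call this problem *local Max-Cut*.

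Earlier work has studied how quickly a *single* improvement to an ordering can be found, both for Kemeny rankings [3] and for Bayesian networks [6]; the latter paper also experiments with sliding windows. PLS-completeness is known for other problems on permutations, including the traveling salesman problem with a large constant number of exchanged edges [9] and lexicographic minimization under given generators [16]. In those problems one move can act on distant positions. We know of no earlier PLS-hardness result for the Kemeny score, even for moves of unbounded length.

Bounded windows present a particular difficulty. If every alternative stays within a bounded distance of its initial place, dynamic programming finds the best ranking, so a hard instance must let alternatives travel far. But exchanging two given alternatives has a fixed price, so an alternative that gains by crossing a stretch of the ranking loses by crossing back. Our construction uses a counter that repeatedly rearranges the stretch, making travel profitable first in one direction and then in the other.

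Several ingredients are borrowed. Geometrically weighted gates and two circuits that take turns are standard in PLS reductions [9, 15]. Paths avoiding forbidden pairs go back to [4]. Maksimenko [11] embedded quadratic Boolean optimization in linear ordering, and McGarvey [12] showed how to realize pairwise preferences by lists. Our upper bound replaces weights by their ranks, as in [5, Remark 4.2]; see also [14].

**Summary of Results and Outline of the Paper.** Section 2 defines the problem, solves it for windows of size three (Theorem 3), and states the main lower bound (Theorem 4). Section 3 encodes placements of pieces on a line as rankings, which already gives hardness for moves of unbounded length (Theorem 6). Section 4 proves Theorem 4. Appendix A gives the unconditional lower bound for local search (Theorem 11).

## 2 Wider Windows

**Definition 1** *A ranking $\pi$ is* $w$-locally Kemeny optimal *if no rearrangement of at most $w$ consecutive alternatives lowers $SK$. It is* $r$-stable *if no move of one alternative past at most $r$ others lowers $SK$.*

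The notion in [2] is the case $w=2$, or equivalently $r=1$. Every $(r+1)$-locally Kemeny optimal ranking is $r$-stable.

**Definition 2** *The* $w$-improvement problem *is the following: given weighted lists and a ranking $\mu$, find a $w$-locally Kemeny optimal $\pi$ with $SK(\pi)\le SK(\mu)$.*

In [2] this inequality follows from a stronger property, *consistency*: a pair may be ordered differently from $\mu$ only if a majority supports the change. Consistency cannot be kept once $w\geq 3$.

**Example 1:** Take the lists $(a,b,c)$, $(b,c,a)$, $(c,a,b)$ with multiplicities $1,2,2$, and let $\mu=(a,b,c)$. Majorities prefer $a$ to $b$ and $b$ to $c$, so $\mu$ is the only consistent ranking. Its score is 8, while that of $(c,a,b)$ is 6.

**Theorem 3** *Every sequence of improving moves, each taking one alternative past at most two others, has length at most $\binom n2^2$. Hence the 3-improvement problem is solvable in polynomial time.*

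**Proof:** Let $M(x,y)$ be the total multiplicity of the lists that rank $x$ before $y$, minus that of the other lists. Replace each nonzero $|M(x,y)|$ by its rank among the distinct nonzero absolute values, keep the sign, and call the result $\rho(x,y)$; zero stays zero. Then $\rho$ is an odd, strictly increasing function of $M$. The potential $\Phi(\pi)=\sum_{x\text{ before }y}\rho(x,y)$ satisfies $|\Phi|\le\binom n2^2$.

Reversing a set of ordered pairs changes $SK$ by the sum of their $M$-values, and $\Phi$ by $-2$ times the sum of their $\rho$-values. For at most two pairs these sums have the same sign, since $M_1<-M_2$ if and only if $\rho_1<-\rho_2$. So each move raises $\Phi$ by at least 2.

When no such move remains, $\pi$ is 2-stable. The only other rearrangement of a window $(a,b,c)$ is its reversal, which changes $SK$ by $\big(M(a,b)+M(a,c)\big)+M(b,c)$. Both summands are nonnegative by 2-stability. $\Box$

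**Theorem 4** *Given full lists with binary multiplicities and a ranking $\mu$, it is PLS-complete to find a 33-stable $\pi$ with $SK(\pi)\le SK(\mu)$. The $w$-improvement problem is PLS-complete for every fixed $w\ge34$.*

Membership in PLS is immediate: take the rankings of score at most $SK(\mu)$ as the solutions. The second statement follows from the first, so it remains to prove hardness in the first.

## 3 Rankings and Placements

A *placement problem* has a finite set of integers called *sites*, and a set of *pieces*, each with its own allowed sites. A *placement* puts each piece at an allowed site; pieces may share a site. Each piece is a *bit* or a *token*. A bit $y$ has two allowed sites $y^0<y^1$, and we also write $y\in\{0,1\}$ for the one it occupies. Bits $y,y'$ *cross* if $y^0<y'^0<y^1<y'^1$ or vice versa.

The cost $F$ of a placement is an integer linear combination of *admissible* terms, which are:

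1. the constant 1 and the indicators $[x\text{ at }\theta]$;
2. products $yy'$ of crossing bits;
3. products $y\cdot[t\text{ at }\theta]$, where $y^0<\theta<y^1$ and the token $t$ has no other allowed site in $[y^0,y^1]$.

We write $\|F\|$ for the sum of the absolute values of the coefficients.

Let the sites be $\theta_1<\dots<\theta_L$. Our alternatives are the pieces together with *anchors* $h_0,\dots,h_L$. A ranking is *regular* if the anchors appear in this order and each piece lies between $h_{i-1}$ and $h_i$ for one of its allowed sites $\theta_i$. A regular ranking determines a placement.

**Lemma 5** *Given a placement problem, one can construct weighted full lists in polynomial time such that:*

*(a) on regular rankings, $SK=2F+\text{constant}$;*

*(b) every irregular ranking has a larger score than every regular ranking;*

*(c) every irregular ranking can be improved by moving one alternative.*

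**Proof:** Let $\langle x,y\rangle$ be 1 if $x$ precedes $y$, and 0 otherwise. On regular rankings,
$$[x\text{ at }\theta_i]=\langle h_{i-1},x\rangle-\langle h_i,x\rangle .$$
For a term of type 2 with $y^0<y'^0$, and for a term of type 3, we have respectively
$$\langle y',y\rangle=y(1-y'),\qquad \langle t,y\rangle=y\cdot[t\text{ at }\theta]+\sum_{\theta'<y^0}[t\text{ at }\theta'].$$
So on regular rankings $F$ agrees with an integer affine function $\hat F$ of the indicators $\langle\cdot,\cdot\rangle$.

Let $I$ count the inverted pairs of anchors, and let
$$J=\sum_{\text{pieces }x}\Big(1-\sum_{\theta_i\text{ allowed for }x}\big(\langle h_{i-1},x\rangle-\langle h_i,x\rangle\big)\Big).$$
When $I=0$, $J$ counts the misplaced pieces. Put $E=H_2I+H_1J+\hat F$, where $H_1=2\|\hat F\|+1$ and $H_2=2\|H_1J+\hat F\|+1$. Then $E=F$ on regular rankings, and $E$ satisfies (b).

The function $E$ also satisfies (c). If $I>0$, some inverted pair of anchors has no anchor between them, and moving one just past the other lowers $I$. If $I=0<J$, moving a misplaced piece to an allowed site lowers $J$. In both cases $E$ decreases.

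Using $\langle x,y\rangle=1-\langle y,x\rangle$, write $E=\text{constant}+\sum\lambda_{xy}\langle y,x\rangle$ with all $\lambda_{xy}\ge0$. For each $\lambda_{xy}>0$, create the lists $(x,y,Z)$ and $(Z^R,x,y)$ with multiplicity $\lambda_{xy}$, where $Z$ lists the other alternatives and $Z^R$ is its reversal. The distances from a ranking to these two lists sum to $\binom n2-1+2\langle y,x\rangle$. Hence $SK=2E+\text{constant}$. $\Box$

If moves may be arbitrarily long, hardness now follows, even without an initial ranking.

**Theorem 6** *Given full lists with binary multiplicities, it is PLS-complete to find a ranking that cannot be improved by moving one alternative to any other position.*

**Proof:** Given a weighted graph on vertices $1,\dots,\nu$, represent vertex $i$ by a bit with sites $i$ and $i+\nu$. Any two of these bits cross, so we may take $F$ to be minus the weight of the cut. A ranking with no improving move is regular by Lemma 5(c), and it represents a locally maximal cut by Lemma 5(a). $\Box$

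## 4 The Lower Bound

We start from circuits computing functions
$$\mathrm{val}:\{0,1\}^\nu\to\{0,\dots,2^m-2\},\qquad \mathrm{next}:\{0,1\}^\nu\to\{0,1\}^\nu,$$
such that for every $s$ either $\mathrm{next}(s)=s$ or $\mathrm{val}(\mathrm{next}(s))>\mathrm{val}(s)$. The task is to find a fixed point of next. Local Max-Cut has this form.

Here is the plan. Two programs, $X$ and $Y$, pass a solution back and forth. At all times one of them holds a complete computation, while the other is being erased or recomputed. Tokens carry the computation between distant parts of the ranking, and only one token is in transit at a time. A *phase* bit, copied along the whole ranking, determines which way that token travels. A counter changes the phase, and the programs keep the counter from running out.

### 4.1 The Counter

A *gate* is a bit $y$ together with an integer affine form $A_y$ in earlier gates that never takes the value zero. The gate is *correct* if $y=[A_y>0]$, and *wrong* otherwise. For $j=m,m-1,\dots,0$, in this order, introduce the four gates of *stage $j$*, with the convention $b_{m+1}=0$:

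| gate | $A_y$ | intended value |
|---|---|---|
| $c_j$ | $2b_{j+1}-1$ | $b_{j+1}$ |
| $g_j$ | $1-2c_j$ | $1-c_j$ |
| $a_j$ | $2c_j+2g_j-3$ | $c_j\wedge g_j$ |
| $b_j$ | $2c_j+2g_j-4a_j-1$ | $c_j\oplus g_j$ |

Write $g=(g_1,\dots,g_m)$, $\alpha=g_0$ and $\beta=c_0$. The *phase* is $\sigma=\alpha\oplus\beta$. We give $b_0$ the second name $p_0$ and append gates $p_0',p_1,p_1',\dots,p_N,p_N'$, where $N$ is fixed in Section 4.3. Each of these copies its predecessor $x$, using the form $2x-1$.

For a number $q$ with binary digits $q_1,\dots,q_m$ (least significant first, and $q_{m+1}=0$), let $\mathrm{Gray}(q)_j=q_j\oplus q_{j+1}$. We use two facts, both immediate from the definitions.

**(C1)** If $i\le m$ is the least index with $q_i=0$, then $\mathrm{Gray}(q)$ and $\mathrm{Gray}(q+1)$ differ exactly in position $i$.

**(C2)** Suppose that all gates other than $g_1,\dots,g_m,\alpha,\beta$ are correct. Then every $p_j$ equals $\sigma$. If moreover $g=\mathrm{Gray}(q)$, then for $1\le j\le m$ we have $b_j=q_j$, and $g_j$ is wrong exactly when $q_j=0$.

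### 4.2 The Two Programs

A *record* is a pair $(s,q)$, where $s\in\{0,1\}^\nu$ and $q$ is an $m$-bit number. Each program has a one-bit *tag* and two output *banks*, numbered 0 and 1. It writes a record into the bank named by its tag, and fills the other bank with the blank symbol $\bot$. It may also *lock* gates at specified values.

| | Program $X$ | Program $Y$ |
|---|---|---|
| tag | $\alpha$, which it locks | $\beta$, which it locks |
| reads $(s,q)$ from | bank $1-\alpha$ of $Y$ | bank $\beta$ of $X$ |
| halts unless | $q\not\equiv\alpha \pmod 2$ and $q+1\le\mathrm{val}(\mathrm{next}(s))$ | $q\equiv\beta\pmod 2$ and $q\le \mathrm{val}(s)$ |
| writes | $(\mathrm{next}(s),\,q+1)$ | $(s,q)$ |
| locks $g_j$ at $\mathrm{Gray}(q)_j$ | if $\mathrm{Gray}(q)_j=\mathrm{Gray}(q+1)_j$ | for all $1\le j\le m$ |

We say that $X$ *grows* when $\sigma=1$, and that $Y$ grows when $\sigma=0$. The growing program reads the bank that the other fills. The other program reads the bank that the growing one leaves blank.

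**Instructions.** We write each program as a polynomially long sequence of instructions. The first sets the tag variable. One instruction is the *test*, which queries a variable and halts on the answer 0. Every other instruction defines a new variable by a decision tree of one of three kinds.

- *Input:* query the tag, then query a bit of the appropriate bank of the other program, and return the second answer.
- *Logic:* query two earlier variables and return their NAND.
- *Output:* query an earlier variable. On the answer 0, return $\bot$. Otherwise query a second earlier variable and return that answer.

Inputs and logic precede the test, and outputs follow it. There is one output for each bit of each bank. There is also one for each of $g_1,\dots,g_m$, giving the value at which it is locked, or $\bot$ for no lock. A program never queries its own outputs.

**Graphs.** We turn each program into a directed acyclic graph. A *fork* has nodes $e,e_0,e_1$ and arcs $e\to e_0$, $e\to e_1$. A *merge* has nodes $u_0,u_1,u$ and arcs $u_0\to u$, $u_1\to u$. These arcs are *short*, and all other arcs are *long*.

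Each query becomes a fork, with $e_i$ standing for the answer $i$. Each variable has one *lane* for each value labeling a leaf of its tree; these values always include 0 and 1. A lane is a possibly empty directed path, whose nodes are specified below. The leaves labeled $i$ are joined by merges and lead into lane $i$. The lanes are then joined by merges into one node, which leads to the next instruction or, at the end, to the program's *sink*. The tag has two lanes, each beginning at a *source*. The 0-branch of the test is a dead end, and its 1-branch leads to the next instruction.

The lanes contain nodes of two kinds.

- For each fork that queries a variable, lanes 0 and 1 of that variable receive *witnesses* $f_0$ and $f_1$, respectively. We say that $e_0$ *conflicts* with $f_1$, and $e_1$ with $f_0$.
- For $i\in\{0,1\}$, lane $i$ of the output for $g_j$ receives a *lock node* requiring $g_j=i$. The source of lane $i$ of the tag is also a lock node, requiring $\alpha=i$ in $X$ and $\beta=i$ in $Y$.

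A *run* is a directed path starting at a source, or the empty path. It is *finished* if it contains the last node of the last instruction, and *complete* if it also contains the sink.

### 4.3 The Placement Problem

All gates and all nodes are bits. We distribute them among *cells* $0,\dots,N$. For $j\le m$, cell $j$ contains stage $j$ and the four lock nodes that refer to its gates. Each fork with its two witnesses, each merge, and the pair of sinks receives a further cell of its own. Every cell $j$ also contains $p_j$ and $p_j'$.

By construction, a long arc joins different cells, is the only arc leaving its tail, and is the only arc entering its head. Each long arc has one token.

Each bit has a *level* $\ell\in\{1,2,3,4\}$:

| level | gates | nodes |
|---|---|---|
| 1 | $b_j,\ p_j$ | none |
| 2 | $g_j$ | $e,\ f_0,\ f_1,\ u$, sink of $X$ |
| 3 | $a_j$ | $e_0,\ u_0$, lock nodes, sink of $Y$ |
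| 4 | $c_j,\ p_j'$ | $e_1,\ u_1$ |

The sites of cell $j$ are $15j+\{-8,-6,\dots,6,8\}$. A bit of level $\ell$ in cell $j$ is allowed at $15j+2\ell-10$ and $15j+2\ell$. The token of an arc $(x,z)$ is allowed at $15j$ for every $j$ between $\mathrm{cell}(x)$ and $\mathrm{cell}(z)$ inclusive. At site $15j$ it is said to be *in cell $j$*.

Two bits of different levels in the same cell cross. A bit of level 4 in cell $j$ crosses a bit of level 1 in cell $j+1$. The interval of a bit in cell $j$ has $15j$ in its interior and contains no other multiple of 15. These three observations show that every term below is admissible.

The cost has three parts. The *penalty* is
$$\begin{aligned}P={}&\sum_{\text{forks}}\big[(e_0+e_1)(1-e)+e_0e_1+e_0f_1+e_1f_0\big]+\sum_{\text{merges}}\big[u(1-u_0-u_1)+u_0u_1\big]\\&+\sum_{z\text{ requiring }y=i}z\cdot[y\ne i]\;+\;(1-\mathrm{sink}_X)(1-\mathrm{sink}_Y)\\&+\sum_{\text{tokens }t\text{ of arcs }(x,z)}\Big[(1-x)\big(1-[t\text{ in cell}(x)]\big)+z\big(1-[t\text{ in cell}(z)]\big)\Big].\end{aligned}$$
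Every summand is nonnegative. (The merge term is $u_0u_1$ if $u=0$, and $(1-u_0)(1-u_1)$ if $u=1$.)

Let $\epsilon_X(p)=1-2p$ and $\epsilon_Y(p)=2p-1$. The *drive* is
$$D=\sum_{T\in\{X,Y\}}\Big(\sum_{\text{nodes }z\text{ of }T}z\,\epsilon_T(p_{\mathrm{cell}(z)})+\sum_{\text{tokens }t\text{ of }T}\ \sum_j\,[t\text{ in cell }j]\;|j-j_t|\;\epsilon_T(p_j)\Big),$$
where $j_t$ is the cell of the tail of $t$'s arc, and $j$ ranges over the cells allowed for $t$.

List the gates in order as $y_1,\dots,y_R$, and put
$$\Gamma=-\sum_{i}W_i\,y_iA_{y_i},\qquad W_i=6^{R-i}\,(10\|D\|+1).$$
The cost is $F=HP+\Gamma+D$, where $H=2\|\Gamma+D\|+1$. There are polynomially many terms, and their coefficients have polynomially many digits. Call a placement *valid* if $P=0$. Every invalid placement costs more than every valid one.

**Lemma 7** *A placement is valid if and only if:*

*(V1) in each program, the nodes of value 1 form a run;*

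*(V2) no two nodes of value 1 conflict;*

*(V3) the requirement of every lock node of value 1 is met;*

*(V4) at least one of the two runs is complete;*

*(V5) the token of each long arc $(x,z)$ is in the cell of $x$ if $x=0$, and in the cell of $z$ if $z=1$.*

**Proof:** Suppose $P=0$. The fork, merge and token terms show that every node of value 1, other than a source, has a predecessor of value 1. (On a long arc, $x=0$ and $z=1$ would put the token in two cells.) The terms $e_0e_1$ show that a node has at most one successor of value 1. The two sources of a program have opposite requirements, so at most one has value 1. Since the graphs are acyclic, (V1) follows. The other conditions can be read from the terms of $P$. Conversely, (V1)–(V5) make every summand vanish. $\Box$

In a valid placement, call a token *free* if $x=1$ and $z=0$, and *pinned* otherwise. The tail of a free token's arc is the last node of an incomplete run. By (V4), at most one token is free. This is what keeps the moves short.

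**Lemma 8** *In a regular ranking with a valid placement, any bit can be flipped, and the free token can be shifted to an adjacent allowed cell, by moving that piece past at most 33 alternatives.*

**Proof:** A node pins at most one token: that of its outgoing long arc if its value is 0, or that of its incoming long arc if its value is 1. A cell $j\le m$ has at most 10 bits, of which 4 are nodes. Any other cell has at most 7 bits, of which at most 5 are nodes. So a cell has at most 10 bits, and at most 14 bits and pinned tokens together.

There are eight sites strictly between $15j$ and $15(j+1)$, all belonging to cells $j$ and $j+1$. Move the free token to the near end of its new site. It passes 9 anchors, at most 14 pieces of the cell it leaves, and at most 10 bits of the cell it enters. The total is at most 33.

The interval of a bit contains at most seven sites, belonging to its own cell and at most one other. A flip therefore passes at most 6 anchors, 14 bits and pinned tokens of its own cell, the free token, and 10 further bits. $\Box$

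By (V2), a run's queries to its own variables are answered correctly, because the relevant lane has already been traversed. Hence a finished run has passed its test, and its banks and locks are those prescribed for its tag and its input record. The next lemma controls the input record of the growing program.

**Lemma 9** *Consider a valid placement in which $G$ is the growing program and the run of the other program $S$ is finished. Let the* honest path *of $G$ be its execution, up to the sink or the dead end, with the tag given by its gate and the input given by the record that $S$ has written. Then the run of $G$ is a prefix of the honest path. Moreover, no node of the honest path conflicts with a node of that path or of the run of $S$.*

**Proof:** By (V3), a nonempty run of $G$ starts at the honest source. Since $G$ reads the bank that $S$ fills, each of its queries concerns a variable whose lane 0 or lane 1 has been fully traversed, either by $S$ or earlier by $G$. Condition (V2) then forces the honest answer.

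An honest answer conflicts only with a witness in a lane that is not used. The queries of $S$ to $G$ concern the bank that $G$ leaves blank, and for that bank the honest path uses the lanes $\bot$, which contain no witnesses. $\Box$

### 4.4 Stable Rankings

Apply Lemma 5 to $F$. To define $\mu$, set all gates to 0, let the run of $X$ be empty, and give $Y$ its complete run with tag 0 and input $(0^\nu,0)$. Place the tokens as (V5) requires. This placement is valid: the queries of $Y$ to $X$ cause no conflict because the run of $X$ is empty, and $\mathrm{Gray}(0)=0$. Let $\mu$ be any regular ranking representing it.

**Lemma 10** *Let $\pi$ be 33-stable with $SK(\pi)\le SK(\mu)$. Then $\pi$ is regular and its placement is valid. The run of $Y$ is complete, and its input $(s,q)$ satisfies $\mathrm{next}(s)=s$ and $q=\mathrm{val}(s)$.*

**Proof:** Regularity follows from Lemma 5(b), and validity from the choice of $H$. By Lemma 8, no flip of a bit and no shift of the free token lowers $F$. Call a gate *locked* if some lock node of value 1 refers to it. Let $G$ be the growing program and $S$ the other. We make four observations.

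**(1) Every unlocked gate is correct.** Flipping an unlocked wrong gate $y_i$ keeps $P=0$ and lowers its own term of $\Gamma$ by at least $W_i$. Earlier terms do not change. The coefficient of $y_i$ in any form has absolute value at most 4, so later terms change by at most $4\sum_{i'>i}W_{i'}<4W_i/5$. The drive changes by at most $2\|D\|<W_i/5$. Thus $F$ would decrease.

Only $g_1,\dots,g_m,\alpha,\beta$ can be locked, so (C2) applies. In particular, $\epsilon_G(p_j)=-1$ and $\epsilon_S(p_j)=1$ in every cell.

**(2) The run of $G$ cannot be extended by one node while preserving (V2) and (V3).** Suppose it can be extended by $z$. If $z$ is the head of a long arc, the token of that arc is free. If that token is not yet in the cell of $z$, shifting it toward $z$ keeps $P=0$ and lowers $D$ by 1. In all other cases, setting $z=1$ preserves validity and lowers $D$ by 1. Neither change affects $\Gamma$.

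**(3) If the run of $G$ is complete, the run of $S$ is empty.** Otherwise, let $x$ be the last node of the run of $S$. If $x$ is the tail of a long arc whose token is not in the cell of $x$, shift that free token toward $x$. In all other cases, set $x=0$. Again validity is preserved and $F$ falls by 1.

**(4) Suppose the run of $X$ is complete with input $(s,q)$, and either $Y$ grows or the run of $Y$ is empty. Then $g=\mathrm{Gray}(q+1)$.** The test in $X$ gives $q+1<2^m$. Let $i$ be as in (C1). The locks of $X$ leave only one other possibility, $g=\mathrm{Gray}(q)$. In that case $g_i$ is wrong by (C2), and so it is locked by (1). Since $X$ does not lock it, $Y$ does, and therefore $Y$ grows. By Lemma 9, $Y$ locks $g_i$ at $\mathrm{Gray}(q+1)_i$, contradicting (V3).

We now show that the run of $G$ is incomplete. If it were complete, the run of $S$ would be empty by (3), and there would be two cases.

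- *$G=Y$.* Then $\alpha=\beta$, so the gate $g_0=\alpha$ is wrong. It is unlocked because the run of $X$ is empty. This contradicts (1).
- *$G=X$.* Then $\alpha\ne\beta$, and the test in $X$ gives $q\equiv\beta\pmod 2$. By (4) and (C2), $b_1\equiv q+1 \pmod 2$, so the gate $c_0=\beta$ is wrong. It is unlocked because the run of $Y$ is empty. This contradicts (1).

By (V4), the run of $S$ is therefore complete. By Lemma 9 and (2), the run of $G$ is a prefix of the honest path that stops either at the dead end or just before a lock node whose requirement fails. Such a node is not the honest source, so it refers to one of $g_1,\dots,g_m$.

Suppose $G=Y$, and let $(s,q)$ be the input of $X$. The honest input of $Y$ is $(\mathrm{next}(s),q+1)$. It passes the test in $Y$, because $X$ passed its own test and $\alpha=\beta$. By (4), all honest locks of $Y$ are satisfied. Neither way of stopping is possible.

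Hence $G=X$, and the run of $Y$ is complete with some input $(s,q)$. Its locks give $g=\mathrm{Gray}(q)$, so all honest locks of $X$ are satisfied, and $X$ has reached its dead end. The parity condition of $X$ holds, since $q\equiv\beta\not\equiv\alpha \pmod 2$. So its other condition fails. Together with the test in $Y$, this gives
$$\mathrm{val}(\mathrm{next}(s))\le q\le\mathrm{val}(s).$$
Thus $\mathrm{next}(s)=s$ and $q=\mathrm{val}(s)$. $\Box$

**Proof:** (of Theorem 4) Given an instance of local Max-Cut, let val be the weight of a cut, and let next make an improving move if one exists. The lists and $\mu$ can be built in polynomial time. By Lemma 10, a locally maximal cut can be read from any 33-stable $\pi$ with $SK(\pi)\le SK(\mu)$. $\Box$

## 5 Conclusions and open questions

Local Kemenization achieves local optimality without losing anything against the initial ranking, in time polynomial in the length of the multiplicities. This combination extends to windows of three alternatives. It does not extend to windows of 34 unless every problem in PLS can be solved in polynomial time.

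Where is the threshold? The proof of Theorem 3 breaks down at $w=4$, where one margin must be compared with the sum of two others. We have not optimized the constant 34, but reaching 4 seems to need a different construction.

Our reduction uses the condition $SK(\pi)\le SK(\mu)$ to enforce regularity and validity. Theorem 6 dispenses with it for moves of unbounded length. For a fixed window size, is it hard to find a locally optimal ranking when any score is acceptable?

## A Length of Local Search

For algorithms that proceed by improving one window at a time, no complexity assumption is needed.

**Theorem 11** *For every $\nu\geq 34$ there are weighted full lists and a ranking $\mu$, of total encoding length polynomial in $\nu$, with the following property. Every sequence of improving steps that leads from $\mu$ to a 33-stable ranking, each step rearranging at most $\nu$ consecutive alternatives, has length at least $2^\nu-1$.*

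**Proof:** Regard $s$ as an integer, and take $m=\nu+1$, $\mathrm{val}(s)=s$ and $\mathrm{next}(s)=\min(s+1,2^\nu-1)$. In the graphs of Section 4.2, subdivide every long arc by $\nu$ new nodes, each of level 2 in a cell of its own. All the resulting arcs are long, and the proofs in Section 4 apply unchanged.

Every ranking in an improving sequence from $\mu$ is regular and has a valid placement. Let $\kappa$ be the largest number $q$ occurring in the input record of a finished run. Initially $\kappa=0$. At a 33-stable ranking, $\kappa\ge2^\nu-1$ by Lemma 10. We show that one step raises $\kappa$ by at most 1.

Before the step some run is complete, say with input $(s,q)$, so $q\le\kappa$. The step changes at most $\nu$ bits, because a piece outside the window keeps its order relative to every anchor. Removing the tail of an original long arc from this run would also remove the $\nu$ nodes subdividing that arc, which is too many. So the run retains all such tails. These include its source, all its answers, and the last node of its last instruction.

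After the step, this run is therefore still finished, with input $(s,q)$. If the other run is also finished, Lemma 9 shows that one of the two has read the record written by the other. The numbers in their input records then differ by at most 1. Hence the new value of $\kappa$ is at most $q+1$. $\Box$
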